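# Sharp Error Bounds for Discrete Approximations of One-Sided Lipschitzian Neutral Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the worst-case error in approximating a trajectory of the inclusion $\dot x(t)-A\dot x(t-\Delta)\in F(x(t),x(t-\Delta),t)$ by Euler trajectories with step $\Delta/N$. The history is Lipschitzian. The mapping $F$ is bounded, one-sided Lipschitzian in the current state, and Lipschitzian in its other arguments. In every dimension $n\ge2$ and for every $A\ne0$, the error over $K$ delay intervals is of exact order $N^{-2^{-K}}$. Thus the order of convergence is halved on each interval. No deterministic method based on $N$ values of the history has a better worst-case order. We also find the exact rate when the one-sided condition is coupled with a modulus of continuity. Finally, we construct one continuous dissipative equation with zero history whose Euler error is $N^{-2^{-K}}$, up to a logarithmic factor, for all large $N$.

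**Key words.** Neutral functional-differential inclusions, discrete approximations, one-sided Lipschitz condition, lower error bounds, optimal control.

**AMS subject classification.** 49M25, 34K40, 34K09, 65L03, 65L70.

## 1. Introduction

Let (P) be the problem of minimizing $\varphi(x(b))$ over absolutely continuous arcs $x:[a-\Delta,b]\to\mathbb R^n$ such that

$$
\begin{cases}\dot x(t)-A\dot x(t-\Delta)\in F(x(t),x(t-\Delta),t)&\text{a.e. }t\in[a,b],\\ x(t)=c(t),&t\in[a-\Delta,a],\end{cases}\tag{1.1}
$$

and $x(b)\in\Omega$. Here $A$ is a constant matrix and $\Delta>0$. The number of delay intervals is $K:=\lceil (b-a)/\Delta\rceil$.

Mordukhovich and Wang [12] study optimality conditions for such systems by the method of discrete approximations [10]. Their starting point is [12, Theorem 2.1], due to Wang [17]: if $F$ is Lipschitzian in the state variables, then each trajectory is a limit of Euler trajectories. The error at $b$ is the amount $\eta_N$ by which they enlarge the endpoint constraint. No rate is stated. For ordinary inclusions the Lipschitz condition can be weakened to a *one-sided* one, and convergence of order $1/2$ survives on every horizon.

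Our objective is to find how far the approximation theorem of [12] can be improved in this direction. We assume that $c$ is Lipschitzian and that $F$ is bounded and Lipschitzian in its last two arguments. In the current state we impose a one-sided Lipschitz condition coupled with a modulus $\omega$; see (A1)–(A3) below. Define

$$
r_0:=1/N,\qquad r_k^2=r_{k-1}\,\omega(r_k),\quad k=1,\dots,K.\tag{1.2}
$$

*For $n\ge2$ and every $A\neq0$, the worst-case uniform error is comparable to $r_K$, with constants independent of $N$ and $\omega$* (Theorems 2.2 and 4.1). Three cases are as follows.

| Modulus | $\omega(s)$ | $r_K$ |
|---|---|---|
| none | $1$ | $N^{-2^{-K}}$ |
| Hölder, $0<\alpha<1$ | $\min\{s^\alpha,1\}$ | $N^{-(2-\alpha)^{-K}}$ |
| Lipschitz, $\ell\ge1$ | $\min\{\ell s,1\}$ | $\ell^K/N$ when $N\ge\ell^{K+1}$ |

So convergence survives the weakening, but no positive order holds for all horizons, even when $A$ is small and $\alpha$ is close to one. The examples are single-valued and dissipative, and they apply to every deterministic method that samples the history at $N$ points. Both $A\ne0$ and $n\ge2$ are needed: the error is $O(r_1)$ if $A=0$ and $O(1/N)$ if $n=1$.

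For ordinary Lipschitzian inclusions, first-order estimates are given by Dontchev and Farkhi [8] and, in nonconvex settings, by Sandberg [14]. The order $1/2$ under a one-sided condition is due to Donchev and Farkhi [5]; see also [4], and [6] for Hölder refinements. Strengthened one-sided conditions restore order one [1, 9]. Applications to optimal control appear in [7, 11], and our hypothesis (A2) is a quantitative form of the modified one-sided condition of [7]. For retarded equations, upper bounds that deteriorate from one delay interval to the next are obtained in [3, 13], where the loss comes from Hölder dependence on the delayed state. For neutral equations, one-sided conditions are often imposed relative to the variable $x(t)-Ax(t-\Delta)$ or its nonlinear analog, as in [15]. That is a different hypothesis from ours.

Our upper bound iterates the energy argument of [5], combined with a rounding theorem from [2]. The main contribution is the lower bound, which shows that all $K$ losses can occur along one trajectory. A small error is made to rotate, and the neutral term carries its velocity to the next delay interval, where it meets a field rotating at the same frequency. Resonance enlarges the error. The enlarged error is then rotated at a lower frequency, which keeps its velocity bounded, and the process repeats.

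Section 2 proves the upper bound. Section 3 develops the tools for the examples, and Section 4 proves the matching lower bound and its consequence for (P). Section 5 constructs an example independent of $N$.

We write $\mathbb B$ for the closed unit ball and $\operatorname{haus}$ for the Hausdorff distance. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. Unless stated otherwise, constants depend only on $n$, $A$, $\Delta$, $b-a$, and the number $L$ below.

## 2. Rate of Convergence of Discrete Approximations

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(s)/s$ is nonincreasing and $\omega(1)=1$. We put $\omega(0):=0$. For $r>0$ and $s\ge0$,

$$
\omega(r)\min\{s/r,1\}\le\omega(s)\le\omega(r)(1+s/r).\tag{2.1}
$$

The map $r\mapsto r^2/\omega(r)$ is an increasing homeomorphism of $(0,1]$ and does not exceed $r$. Hence (1.2) defines numbers $r_0\le\dots\le r_K\le N^{-2^{-K}}$, and the ratios

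$$
q_k:=r_k/r_{k-1}=\omega(r_k)/r_k
$$

are nonincreasing in $k$.

Fix $L>0$. We assume that $F$ has nonempty compact values, not necessarily convex, and that the following hold for all values of the arguments.

**(A1)** $F(x,y,t)\subset L\mathbb B$ and $\operatorname{haus}(F(x,y,t),F(x,y',t'))\le L(|y-y'|+|t-t'|)$.

**(A2)** For each $v\in F(x,y,t)$ there is $v'\in F(x',y,t)$ with
$$\langle v-v',x-x'\rangle\le L|x-x'|^2,\qquad |v-v'|\le2L\,\omega(|x-x'|).$$

**(A3)** The history $c$ is Lipschitzian with constant $L$.

For $\omega\equiv1$, (A2) is the usual one-sided Lipschitz condition. Every bounded Lipschitzian mapping satisfies (A1) and (A2) with $\omega(s)=\min\{s,1\}$ and a suitable $L$.

Put $h:=\Delta/N$ and $t_j:=a+jh$. A *discrete trajectory* is a solution of

$$
\begin{cases}x_{j+1}-x_j-A(x_{j+1-N}-x_{j-N})\in hF(x_j,x_{j-N},t_j),&a\le t_j<b,\\ x_j=c(t_j),&-N\le j\le0.\end{cases}\tag{2.2}
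$$

We identify it with its piecewise linear interpolant $x^N(\cdot)$. This is the scheme of [12], with the last cell kept at full length. Unlike [12], we exclude a jump at $a$, since (2.2) would transmit it to $a+\Delta$. By (A1) and (A3), all continuous and discrete trajectories have Lipschitz constant $L(1+|A|+\dots+|A|^K)$.

We use the following theorem of Bárány and Grinberg [2].

**Proposition 2.1.** *Given a sequence of subsets of the unit ball of $\mathbb R^d$, each containing the origin in its convex hull, one can select a vector from each set so that all partial sums have norm at most $2d$.*

**Theorem 2.2.** *There is a constant $R\ge1$, independent of $\omega$ and $N$, with the following property. Under (A1)–(A3), for every trajectory $x$ of (1.1) and every $N$ there is a discrete trajectory such that*

$$
|x^N(t)-x(t)|\le Rr_k\quad\text{for }a\le t\le\min\{a+k\Delta,b\},\quad k=1,\dots,K.\tag{2.3}
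$$

*One may replace $r_k$ by $r_1$ if $A=0$, and by $r_0$ if $n=1$. If $\omega(0+)=0$, then also $\dot x^N\to\dot x$ in $L^2[a,b]$.*

**Proof.** *Construction.* Put $u(t):=\dot x(t)-A\dot x(t-\Delta)$, and let $J$ be the largest index with $t_J\le b$. For $0\le j<J$, let $\hat u_j$ be the mean of $u$ on $[t_j,t_{j+1}]$.

The mean of the bounded function $(u,|u-\hat u_j|)$ on this cell lies in the convex hull of its values on any subset of full measure. Apply Proposition 2.1 in $\mathbb R^{n+1}$ to the deviations from these means. We obtain points $s_j\in[t_j,t_{j+1}]$ at which the inclusion (1.1) holds and for which $u_j:=u(s_j)$ satisfy

$$
\Big|h\sum_{l<j}u_l-\int_a^{t_j}u\,dt\Big|\le Ch,\qquad
h\sum_{l<J}|u_l-\hat u_l|\le\sum_{l<J}\int_{t_l}^{t_{l+1}}|u-\hat u_l|\,dt+Ch.\tag{2.4}
$$

Suppose the discrete trajectory has been built up to the index $j$. Set $e_j:=x(t_j)-x_j$ and $\xi_j:=x(s_j)-x_j$. By (A2) and then (A1), choose $v'_j\in F(x_j,x(s_j-\Delta),s_j)$ and $v_j\in F(x_j,x_{j-N},t_j)$ with

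$$
\langle u_j-v'_j,\xi_j\rangle\le L|\xi_j|^2,\quad |u_j-v'_j|\le2L\omega(|\xi_j|),\quad |v_j-v'_j|\le C(|e_{j-N}|+h).\tag{2.5}
$$

Use $v_j$ in (2.2). If $t_J<b$, choose the last step arbitrarily. With $d_j:=h\sum_{l<j}(u_l-v_l)$, the first inequality in (2.4) gives

$$
|e_j-d_j|\le|Ae_{j-N}|+Ch,\qquad|\xi_j-d_j|\le|Ae_{j-N}|+Ch.\tag{2.6}
$$

*Error estimate.* Let $1/N\le\varepsilon\le r$ and $r^2=\varepsilon\omega(r)$. Suppose that

$$
|Ae_{j-N}|\le C\varepsilon,\quad |e_{j-N}|\le Cr\qquad\text{for }0\le j\le\min\{kN,J\}.\tag{2.7}
$$

We show that $|e_j|\le Cr$ in the same range. By (2.1), (2.5), and (2.6),

$$
\varepsilon|u_j-v'_j|\le2L(r^2+r|\xi_j|)\le C(r^2+|d_j|^2).
$$

Consequently,

$$
\begin{aligned}
\langle u_j-v_j,d_j\rangle&\le L|\xi_j|^2+|u_j-v'_j|\,|\xi_j-d_j|+|v_j-v'_j|\,|d_j|\le C(r^2+|d_j|^2),\\
h|u_j-v_j|^2&\le2L\Delta\varepsilon\big(|u_j-v'_j|+|v'_j-v_j|\big)\le C(r^2+|d_j|^2).
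\end{aligned}
$$

Thus $|d_{j+1}|^2\le|d_j|^2+Ch(r^2+|d_j|^2)$. Since $d_0=0$, Gronwall's inequality and (2.6) give $|e_j|\le Cr$.

We have $e_j=0$ for $j\le0$. Induction on $k$ with $(\varepsilon,r)=(r_{k-1},r_k)$ now proves (2.3) at the nodes, and the common Lipschitz bound extends it to all $t$. If $A=0$, we may use $(\varepsilon,r)=(r_0,r_1)$ at every stage.

*The scalar case.* Let $n=1$, and suppose inductively that $|e_{j-N}|\le Ch$. Then $|\xi_j-d_j|$ and $|v_j-v'_j|$ are at most $C_0h$ for some constant $C_0$. If $|d_j|>(C_0+2L)h$, then $\xi_j,d_j,d_{j+1}$ have the same sign, and (2.5) gives $|d_{j+1}|\le(1+(2L+1)h)|d_j|$. Otherwise $|d_{j+1}|\le(C_0+4L)h$. Hence $|d_j|\le Ch$ and $|e_j|\le Ch$.

*Velocities.* If $\omega(0+)=0$, then (2.3) and (2.5) give $\max_j|u_j-v_j|\to0$. By the second inequality in (2.4), the step functions with values $v_j$ converge to $u$ in $L^1$, and hence in $L^2$ by boundedness. Also $\dot x^N\to\dot c$ in $L^2[a-\Delta,a]$. Applying (2.2) on successive delay intervals completes the proof. ∎

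## 3. Tools for Lower Estimates

From now on $n\ge2$ and $A\neq0$. A field $g$ is called *dissipative* if $\langle g(x)-g(x'),x-x'\rangle\le0$ for all $x,x'$. We first extend a planar rotation to a bounded dissipative field.

**Proposition 3.1.** *There are dissipative fields $g_\pm:\mathbb C\to\mathbb C$ such that $g_\pm(z)=\pm iz$ for $|z|\le1$ and*

$$
|g_\pm(z)|\le4,\qquad|g_\pm(z)-g_\pm(z')|\le8\min\{|z-z'|,1\}.
$$

**Proof.** With $\rho:=|z|$ and $\beta:=\min\{\max\{\rho-1,0\},1\}$, put

$$
g_\pm(z):=\pm i(1-\beta^2)z-3\beta z/\rho,\qquad g_\pm(0):=0.
$$

This field is continuous and $|g_\pm|^2\le13$. For $1<\rho<2$, its derivative in the frame $(z/\rho,iz/\rho)$ is

$$
\begin{pmatrix}-3&\mp(1-\beta^2)\\ \pm(1-\beta^2-2\rho\beta)&-3\beta/\rho\end{pmatrix}.
$$

The symmetric part has negative diagonal and determinant $(\beta/\rho)(9-\rho^3\beta)>0$. The entries are bounded in absolute value by $3,1,4,3/2$, so the norm is less than $6$. For $\rho<1$ the derivative is multiplication by $\pm i$, and for $\rho>2$ it is $\operatorname{diag}(0,-3/\rho)$. Integration along segments gives dissipativity and the Lipschitz constant $6$, which together with $|g_\pm|\le4$ proves the claim. ∎

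Choose a unit vector $\nu$ with $A\nu\ne0$ and a two-dimensional subspace $V$ containing $\nu$ and $A\nu$. Identify $V$ isometrically with $\mathbb C$, and let $\Pi$ be the orthogonal projector onto $V$. The real-linear map $\Pi A|_V$ is nonzero, so

$$
\Pi Az=\mu_+z+\mu_-\overline z\quad(z\in V),\qquad(\mu_+,\mu_-)\ne(0,0).
$$

Fix a sign $\sigma$ such that $\mu:=|\mu_\sigma|\ge|\mu_{-\sigma}|$. Then $\mu>0$. The next result describes resonance in continuous and in discrete time.

**Proposition 3.2.** (i) *Let $\theta\in C^1[s_0,s_1]$ with $\theta(s_0)=0$ and $\theta(s_1)=\Theta\ge0$. If $V$-valued arcs satisfy $\dot z=\sigma i\dot\theta z$ and $\dot w=i\dot\theta w+\Pi A\dot z$, then*

$$
|w(s_0)|+|w(s_1)|\ge\mu|z(s_0)|(\Theta-1).
$$

(ii) *Let $\epsilon_0,\dots,\epsilon_{p-1}\ge0$ satisfy $\sum\epsilon_j^2\le1$, and put $\Theta:=\sum\epsilon_j$. If $V$-valued sequences satisfy*

$$
z_{j+1}=(1+\sigma i\epsilon_j)z_j,\qquad w_{j+1}=(1+i\epsilon_j)w_j+\Pi A(z_{j+1}-z_j),
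$$

*then $|z_p|\le2|z_0|$ and $|w_0|+|w_p|\ge\mu|z_0|(\Theta/2-1)$.*

**Proof.** (i) By the choice of $\sigma$, we have $\Pi Az=\zeta e^{i\theta}+\zeta'e^{-i\theta}$ with constants satisfying $|\zeta|=\mu|z(s_0)|\ge|\zeta'|$. Integrating the derivative of $e^{-i\theta}w$ gives

$$
e^{-i\Theta}w(s_1)-w(s_0)=i\zeta\Theta+\tfrac12\zeta'(e^{-2i\Theta}-1),
$$

which implies the estimate.

(ii) Put $\pi_j:=\prod_{l<j}(1+i\epsilon_l)$. Then $1\le|\pi_j|\le e^{1/2}<2$ and $|z_j|=|\pi_j||z_0|$. As before, $\Pi Az_j=\zeta\pi_j+\zeta'\overline{\pi_j}$ with $|\zeta|=\mu|z_0|\ge|\zeta'|$. Therefore

$$
\frac{w_{j+1}}{\pi_{j+1}}-\frac{w_j}{\pi_j}=\zeta\,\frac{i\epsilon_j}{1+i\epsilon_j}+\frac{\zeta'}2\Big(\frac{\overline{\pi_{j+1}}}{\pi_{j+1}}-\frac{\overline{\pi_j}}{\pi_j}\Big).
$$

Sum over $j$. The last terms telescope to a number of modulus at most $|\zeta'|$, while $i\epsilon_j/(1+i\epsilon_j)$ has imaginary part at least $\epsilon_j/2$. ∎

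We describe a time $t=a+(k-1)\Delta+s$ by its *stage* $k$ and its *phase* $s\in[0,\Delta]$. The history is stage $0$. The last stage has length $\tau:=b-a-(K-1)\Delta\in(0,\Delta]$. For an open interval $I\subset(0,\tau)$ put

$$
\chi_I(s):=\kappa\operatorname{dist}(s,\mathbb R\setminus I),\qquad\kappa:=\frac{L}{4(1+\Delta)}.
$$

**Proposition 3.3.** *At each stage $1,\dots,K$, take at most countably many disjoint open phase intervals $I\subset(0,\tau)$. On each of them let*

$$
f(x,t)=\chi_I(s)\,\omega(r)\,g_\pm(\Pi x/\rho+z_0),
$$

*where the sign, $z_0\in\mathbb C$, and $0<r\le\rho$ may depend on the stage and the interval. Let $f=0$ at all other times. Then $f$ is continuous and dissipative in $x$, and $F=\{f\}$ satisfies (A1) and (A2). Each history satisfying (A3) determines exactly one trajectory. If there are finitely many intervals, then $f$ is Lipschitzian.*

**Proof.** Since $g_\pm$ takes values in $V$, composition with $\Pi$ preserves dissipativity. We have $\chi_I\le L/4$, so $|f|\le L$. The Lipschitz constant in $t$ is at most $4\kappa\le L$. Proposition 3.1 and (2.1) give

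$$
|f(x,t)-f(x',t)|\le2L\omega(r)\min\{|x-x'|/r,1\}\le2L\omega(|x-x'|).
$$

Finite sums of these terms are Lipschitzian. In the countable case they converge uniformly to $f$, because the lengths of the intervals tend to zero. On each successive stage, existence follows from Peano's theorem for the variable $x(t)-Ax(t-\Delta)$, and uniqueness follows from dissipativity. ∎

For a trajectory of such a system we write $X_k(s):=x(a+(k-1)\Delta+s)$. Then

$$
\dot X_k(s)=A\dot X_{k-1}(s)+f(X_k(s),a+(k-1)\Delta+s),\qquad X_k(0)=X_{k-1}(\Delta).\tag{3.1}
$$

## 4. Lower Estimates for Discrete Approximations

We now prove the main result. The history in the example vanishes at the nodes, so the Euler trajectory is zero and the error equals the size of the exact trajectory.

**Theorem 4.1.** *Let $n\ge2$ and $A\ne0$. There are constants $\gamma>0$ and $Q\ge1$ such that, for every modulus $\omega$ and every $N$, there is a Lipschitzian dissipative field $f(x,t)$ with the following properties.*

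(a) *The mapping $F=\{f\}$ satisfies (A1) and (A2), and $f(0,t)=0$.*

(b) *For every set $Z\subset[a-\Delta,a]$ of at most $N$ points, there is a history satisfying (A3) and vanishing on $Z\cup\{t_{-N},\dots,t_0\}$ whose trajectory satisfies*
$$\max_{[a,b]}|x(t)|\ge\gamma r_K.$$

(c) *If $q_K\ge Q$, this trajectory satisfies $|x(b)|\ge\gamma r_K$.*

The condition in (c) holds for all large $N$ whenever $\sup_s\omega(s)/s>Q$. This covers $\omega\equiv1$, all Hölder moduli with $\alpha<1$, and the Lipschitz moduli with $\ell>Q$.

**Proof.** *The field.* Put $\lambda:=\tau/K$ and $I_k:=((k-1)\lambda,k\lambda)$. At stage $k$ define

$$
f(x,t):=\begin{cases}\chi_{I_k}(s)\,\omega(r_k)\,g_+\big(\Pi x/(Rr_k)\big),&s\in I_k,\\ \chi_{I_{k+1}}(s)\,\omega(r_{k+1})\,g_\sigma\big(\Pi x/(Rr_{k+1})\big),&s\in I_{k+1},\ k<K,\\0&\text{otherwise.}\end{cases}
$$

Here $R$ is the constant of Theorem 2.2, which does not depend on $f$. Proposition 3.3 gives (a).

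If a history satisfies (A3) and vanishes at the nodes, then the only discrete trajectory is zero. Theorem 2.2 therefore yields

$$
|X_k(s)|\le Rr_k,\qquad k=1,\dots,K.\tag{4.1}
$$

Thus the trajectory stays in the region where the fields $g_\pm$ are linear. Set

$$
z_k:=\Pi X_k,\qquad\theta_k(s):=\frac{q_k}R\int_0^s\chi_{I_k},\qquad\Theta_k:=\theta_k(k\lambda)=\frac{\kappa\lambda^2}{4R}\,q_k.
$$

At stage $k$, the value of $f$ along the trajectory is $i\dot\theta_kz_k$ on $I_k$ and $\sigma i\dot\theta_{k+1}z_k$ on $I_{k+1}$.

*The first stage.* Let $Z'$ consist of those $s\in I_1$ for which $a-\Delta+s$ is a node or belongs to $Z$. It has at most $2N-1$ points. Put

$$
\delta(s):=\operatorname{dist}\big(s,Z'\cup(\mathbb R\setminus I_1)\big)\le h.
$$

The set $Z'$ cuts the middle half of $I_1$ into at most $2N$ intervals. Denoting their lengths by $l_j$, we see that the integral of $\delta$ over this half is at least $\sum l_j^2/4\ge\lambda^2/(32N)$. There we also have $\dot\theta_1\ge\kappa\lambda q_1/(4R)$. Since $q_1/N=r_1$, one of the functions $\psi\in\{\cos,\sin\}$ satisfies

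$$
\int_{I_1}\dot\theta_1\,\delta\,\psi(\theta_1)^2\,ds\ge\frac{\kappa\lambda^3}{256R}\,r_1.\tag{4.2}
$$

Define the history by

$$
X_0(s):=\kappa'\delta(s)\psi(\theta_1(s))\,\nu,\qquad\kappa':=L/(1+L\Delta).
$$

It vanishes at the required points. It satisfies (A3) because $\delta\dot\theta_1\le hLq_1=L\Delta r_1\le L\Delta$.

On $I_1$ we have $\dot z_1=i\dot\theta_1z_1+\Pi A\dot X_0$ and $z_1(0)=0$. Variation of constants and integration by parts give

$$
e^{-i\Theta_1}z_1(\lambda)=i\kappa'(A\nu)\int_{I_1}\dot\theta_1e^{-i\theta_1}\delta\,\psi(\theta_1)\,ds.
$$

Up to sign, the real or imaginary part of this integral is the left side of (4.2). Hence $|z_1(\lambda)|\ge\gamma_1r_1$ for a constant $\gamma_1>0$.

*Passage to the next stage.* Let $1\le k<K$. By (3.1) and induction, $X_{k-1}$ is constant on $[k\lambda,\Delta]$. On $I_{k+1}$ it follows that $\dot X_k\in V$ and

$$
\dot z_k=\sigma i\dot\theta_{k+1}z_k,\qquad\dot z_{k+1}=i\dot\theta_{k+1}z_{k+1}+\Pi A\dot z_k.
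$$

At stage $k+1$ the field vanishes for $s\le k\lambda$, so

$$
X_{k+1}(k\lambda)=X_k(\Delta)+A\big(X_k(k\lambda)-X_k(0)\big).
$$

Proposition 3.2(i) and (4.1) now give

$$
|z_{k+1}((k+1)\lambda)|\ge\mu|z_k(k\lambda)|(\Theta_{k+1}-1)-(1+2|A|)Rr_k.\tag{4.3}
$$

Define $\gamma_{k+1}:=\mu\kappa\lambda^2\gamma_k/(8R)$. Choose $Q\ge\max\{1,4R/(\kappa\lambda^2)\}$ so large that

$$
\gamma_{k+1}Q\ge\mu\gamma_k+(1+2|A|)R\quad\text{for all }k<K.
$$

If $|z_k(k\lambda)|\ge\gamma_kr_k$ and $q_{k+1}\ge Q$, then the right side of (4.3) is at least

$$
2\gamma_{k+1}r_{k+1}-\gamma_{k+1}Qr_k\ge\gamma_{k+1}r_{k+1}.
$$

*Conclusion.* Let $p\le K$ be the largest index such that $p=1$ or $q_p\ge Q$. Since the ratios $q_k$ are nonincreasing, the induction reaches stage $p$. All later ratios are less than $Q$, so

$$
|z_p(p\lambda)|\ge\gamma_pr_p\ge\gamma_pQ^{-K}r_K.
$$

This proves (b). If $q_K\ge Q$, then $p=K$ and $z_K(K\lambda)=\Pi x(b)$, which proves (c). ∎

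The standard adversary argument of information-based complexity [16] extends the bound to other discretizations. A *sampling method of size $N$* is a deterministic rule that knows $F$ and $c(a)$, reads at most $N$ further values of $c$ at adaptively chosen points, and returns a function on $[a,b]$. The explicit and implicit Euler schemes for equations are examples.

**Corollary 4.2.** *Let $n\ge2$ and $A\ne0$. Every sampling method of size $N$ has uniform error at least $\gamma r_K/2$ on some single-valued dissipative system satisfying (A1)–(A3).*

**Proof.** Take $f$ from Theorem 4.1, and let $Z$ be the set of points read when $c\equiv0$. The method returns the same function for the zero history and for the history in (b). The two trajectories are at distance at least $\gamma r_K$. ∎

Together with Theorem 2.2, this shows that (2.2) is optimal up to a constant among sampling methods for single-valued systems in our class. For $\omega\equiv1$, the number of samples needed to guarantee accuracy $\varepsilon$ is of order $\varepsilon^{-2^K}$ as $\varepsilon\to0$.

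Let $(P_N)$ be the problem of minimizing $\varphi(x^N(b))$ over the discrete trajectories with $x^N(b)\in\Omega+\eta\mathbb B$. The left endpoint is kept fixed.

**Corollary 4.3.** *Assume (A1)–(A3), let (P) be feasible, and let $\varphi$ have Lipschitz constant one. For $\eta=Rr_K$, problem $(P_N)$ is feasible and $\inf(P_N)\le\inf(P)+Rr_K$.*

*If $n\ge2$, $A\ne0$, and $q_K\ge Q$, then there is such a problem for which $(P_N)$ is infeasible whenever $\eta<\gamma r_K$, and $\inf(P_N)\ge\inf(P)+\gamma r_K$ for every $\eta$.*

**Proof.** The first assertion follows from (2.3). For the second, take the system and trajectory of Theorem 4.1(c), with $\Omega:=\{x(b)\}$ and $\varphi(y):=|y-x(b)|$. The only discrete trajectory is zero. ∎

## 5. Lower Estimates for a Fixed Functional-Differential Equation

The examples of Section 4 depend on $N$ and have oscillating histories. For $\omega\equiv1$ and the scheme (2.2), both features can be removed at the cost of a logarithmic factor. In this section $r_k=N^{-2^{-k}}$, and constants may also depend on the sequence $(\lambda_m)$.

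**Theorem 5.1.** *Let $n\ge2$ and $A\ne0$, and let $(\lambda_m)_{m\ge1}$ be a summable sequence with $m^{-2}\le\lambda_m\le1$. There is a continuous dissipative field $f(x,t)$ such that $F=\{f\}$ satisfies (A1) and (A2) with $\omega\equiv1$, and the exact and discrete trajectories with $c\equiv0$ satisfy*

$$
\max_{a\le t_j\le b}|x^N(t_j)-x(t_j)|\ge\gamma\,\lambda_m^{2K+1}N^{-2^{-K}}\tag{5.1}
$$

*for all large $m$ and all $4^m\le N<4^{m+1}$. In particular, $\lambda_m=m^{-2}$ gives one equation for which, for all large $N$,*

$$
\gamma\,(\log N)^{-4K-2}N^{-2^{-K}}\le\max_{[a,b]}|x^N-x|\le RN^{-2^{-K}}.
$$

**Proof.** *The field.* Choose nonoverlapping closed intervals $B_m\subset[0,\tau]$ of lengths $\tau\lambda_m/\sum_l\lambda_l$. In each $B_m$ perform $K$ steps of the middle-thirds construction. The open intervals removed at step $k$ are called *windows of level $k$*.

The windows in $B_m$ are at distance at least $3^{-K}|B_m|$ from each other and from the ends of $B_m$. A window of level $k<K$ has a *child* of level $k+1$ on each side. Only windows of level at least $k+2$ lie between it and a child.

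For $k\ge2$ put $\rho_{m,k}:=R\,4^{-m2^{-k}}$. For the window $I$ of level one in $B_m$, choose

$$
\rho_{m,1}\in[4R2^{-m},8R2^{-m}]\quad\text{with}\quad\rho_{m,1}^{-1}\int_I\chi_I\in2\pi\mathbb Z.\tag{5.2}
$$

This is possible for large $m$, since $\int\chi_I\ge\gamma m^{-4}$. Discard the finitely many other intervals $B_m$. At stage $k$, for $s$ in a window $I\subset B_m$, set

$$
f(x,t):=\chi_I(s)\cdot\begin{cases}g_+(\Pi x/\rho_{m,1}+1/2),&k=1,\ I\text{ of level }1,\\ g_+(\Pi x/\rho_{m,k}),&k\ge2,\ I\text{ of level }k,\\ g_\sigma(\Pi x/\rho_{m,k+1}),&I\text{ of level }k+1.\end{cases}
$$

Put $f=0$ in all other cases. Proposition 3.3 applies.

*The exact trajectory.* On the window $I\subset B_m$ of level one put

$$
X_1(s):=\frac{\rho_{m,1}}2\Big(\exp\Big(\frac i{\rho_{m,1}}\int_0^s\chi_I\Big)-1\Big),
$$

and put $X_1=0$ outside these windows. By (5.2), $X_1$ vanishes at their ends. It is the indefinite integral of a bounded function supported on them. The arcs $X_k:=A^{k-1}X_1$ satisfy (3.1) with $X_0=0$, so they form the exact trajectory. In particular, this trajectory vanishes at all phases outside the windows of level one.

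*The discrete trajectory.* Let $4^m\le N<4^{m+1}$ with $m$ large, and consider only windows in $B_m$. Then

$$
4Rr_1\le\rho_{m,1}\le16Rr_1,\qquad Rr_k\le\rho_{m,k}\le2Rr_k\quad(k\ge2).\tag{5.3}
$$

Write $X_{k,j}:=x^N(a+(k-1)\Delta+jh)$ and $z_{k,j}:=\Pi X_{k,j}$. We have $X_{0,j}=0$ and

$$
X_{k,j+1}-X_{k,j}=A(X_{k-1,j+1}-X_{k-1,j})+hf(X_{k,j},a+(k-1)\Delta+jh).
$$

Induction on $k$ shows that

$$
X_{k,j+1}=X_{k,j}\quad\text{unless }jh\text{ lies in a window of level at most }k+1.\tag{5.4}
$$

For a window $I=(s^-,s^+)$ put $j^-:=\lfloor s^-/h\rfloor$ and $j^+:=\lceil s^+/h\rceil$. Since $h/|B_m|\to0$, the intervals $[j^-h,j^+h]$ are pairwise disjoint and contained in $B_m$. Counting the nodes in the middle half of $I$ gives the lower bounds in

$$
h\sum_j\chi_I(jh)\ge\gamma\lambda_m^2,\qquad\gamma\lambda_m^3\le h\sum_j\chi_I(jh)^2\le C.\tag{5.5}
$$

For a window of level $k$, define $D(I):=\max\{|z_{k,j^-}|,|z_{k,j^+}|\}$. The exact trajectory vanishes at these two nodes. It therefore suffices to find, for each $k\le K$, a window of level $k$ with

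$$
D(I)\ge\gamma\lambda_m^{2k+1}r_k.\tag{5.6}
$$

*Level one.* Let $I$ have level one. Put $\rho:=\rho_{m,1}$ and $y_j:=z_{1,j}+\rho/2$ for $j^-\le j\le j^+$. Since $|X_1(jh)+\rho/2|=\rho/2$, Theorem 2.2 and (5.3) give $\rho/4\le|y_j|\le3\rho/4$. Hence

$$
y_{j+1}=(1+i\epsilon_j)y_j,\qquad\epsilon_j:=h\chi_I(jh)/\rho.
$$

Using (5.5), we obtain

$$
|y_{j^+}|^2-|y_{j^-}|^2=\sum_j\epsilon_j^2|y_j|^2\ge\gamma h\lambda_m^3.
$$

Therefore $2D(I)\ge|y_{j^+}|-|y_{j^-}|\ge\gamma h\lambda_m^3/\rho\ge\gamma\lambda_m^3r_1$, which is (5.6) for $k=1$.

*Passage to the next level.* Suppose that $I$ has level $k<K$ and satisfies (5.6). Let $I'$ be its child on the side where the maximum defining $D(I)$ is attained. From now on $j^\pm$ refer to $I'$. By (5.4), $X_{k,j}$ is constant between the two windows, so

$$
\max\{|z_{k,j^-}|,|z_{k,j^+}|\}\ge D(I).\tag{5.7}
$$

For $j^-\le j\le j^+$, the sequence $X_{k-1,j}$ is constant by (5.4), and the exact trajectory vanishes at the phases $jh$. Theorem 2.2 and (5.3) give $|X_{k,j}|,|X_{k+1,j}|\le\rho_{m,k+1}$. Thus both fields act linearly and the increments of $X_{k,j}$ lie in $V$. The sequences $z_{k,j}$ and $z_{k+1,j}$ satisfy the recursions of Proposition 3.2(ii) with $\epsilon_j:=h\chi_{I'}(jh)/\rho_{m,k+1}$.

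By (5.3) and (5.5), for large $m$,

$$
\sum_j\epsilon_j^2\le\frac{Ch}{r_{k+1}^2}\le CN^{-1/2}\le1,\qquad\Theta=\sum_j\epsilon_j\ge\frac{\gamma\lambda_m^2}{r_{k+1}}\ge4.
$$

The last inequality holds because $\lambda_m\ge m^{-2}$, while $r_K$ decreases exponentially in $m$. Proposition 3.2(ii) and (5.7) give first $|z_{k,j^-}|\ge D(I)/2$ and then

$$
D(I')\ge\frac{\mu}{16}\,\Theta\,D(I)\ge\gamma\lambda_m^{2k+3}\,\frac{r_k}{r_{k+1}}=\gamma\lambda_m^{2k+3}r_{k+1}.
$$

This proves (5.6) for all $k$, and hence (5.1). The upper bound is Theorem 2.2. ∎

**Corollary 5.2.** *Let $n\ge2$ and $A\neq0$, and let $(\varepsilon_N)$ be a positive sequence tending to zero. There is an equation as in Theorem 5.1 whose Euler error is at least $\varepsilon_NN^{-2^{-K}}$ for infinitely many $N$.*

**Proof.** Choose an increasing sequence $(m_l)$ such that $\delta_l:=(\varepsilon_{4^{m_l}})^{1/(2K+2)}\le2^{-l}$. Put $\lambda_{m_l}:=\max\{m_l^{-2},\delta_l\}$, and $\lambda_m:=m^{-2}$ for all other $m$. Then $\gamma\lambda_{m_l}^{2K+1}\ge\delta_l^{2K+2}$ for large $l$. Apply (5.1) with $N=4^{m_l}$. ∎

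We do not know whether one fixed equation and history can have error at least $\gamma N^{-2^{-K}}$ for all large $N$, with no logarithmic loss.
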